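# Oracle-efficient Heavy-tailed Linear Bandits: Minimax Regret and a Computational–Statistical Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known algorithms for heavy-tailed linear bandits treat the $K$ arms one at a time. When the losses have a bounded $\varepsilon$-th moment, $\varepsilon\in(1,2]$, they attain regret $\widetilde O(d^{1/2}(\log K)^{1-1/\varepsilon}T^{1/\varepsilon})$, even against an adversary (Zhao, Ito and Li, 2025). Large arm sets, however, are usually accessible only through a linear optimization oracle.

We determine the minimax regret under this form of access. With $k=\min\{d,\log K\}$, the best regret attainable with polynomially many oracle calls is
$$\widetilde\Theta\Big(\min\big\{T,\ d^{1-\frac1{2\varepsilon}}\,k^{\frac1{2\varepsilon}}\,T^{\frac1\varepsilon}\big\}\Big)$$
in both the stochastic and the adversarial regime. Heavy tails therefore create a polynomial gap between statistical and oracle-efficient regret. With finite variance and polynomially many arms, the two rates are $\sqrt{dT}$ and $d^{3/4}\sqrt T$, up to logarithms. Under any moment above the second, the gap disappears for long horizons.

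The lower bound is unconditional and hides a single arm behind a spherical code. The upper bound is attained in polynomial time by follow-the-regularized-leader (FTRL) with the universal barrier, an affine bonus and a new exploration design.

## 1 Introduction

Bubeck et al. (2013) introduced bandit problems in which the losses satisfy only a moment condition $\mathbb E|\ell|^\varepsilon\le\sigma$. For linear bandits with $K$ arms in $\mathbb R^d$, Tajdini et al. (2025) obtained regret $\widetilde O(d^{1/2}(\log K)^{1-1/\varepsilon}T^{1/\varepsilon})$ in the stochastic regime. Zhao, Ito and Li (2025) matched this rate in the adversarial regime by running FTRL on clipped loss estimates shifted by a bonus. At $\varepsilon=2$ this is the $\sqrt{dT\log K}$ rate for bounded losses, so finite variance is statistically as good as boundedness.

The logarithmic dependence on $K$ matters most when the arms are too numerous to list, as with paths in a network. The standard model for such problems gives the learner an oracle that maximizes linear functions over the arms (Kalai and Vempala, 2005). Neither algorithm above works in this model, because each forms a separate robust estimate for every arm. We ask what regret is possible with the oracle alone.

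Let $k=\min\{d,\log K\}$ and
$$R_\varepsilon=d^{1-\frac1{2\varepsilon}}\,k^{\frac1{2\varepsilon}}\,T^{\frac1\varepsilon}.$$
Our contributions, stated for $\sigma=1$, are as follows.

- **A lower bound.** Every learner making polynomially many oracle calls has regret $\widetilde\Omega(\min\{T,R_\varepsilon\})$ on some stochastic instance (Theorem 1). This holds even if the learner has unlimited computation and is told every arm but one. For $\log K\le d$, the rate $R_\varepsilon$ exceeds that of Zhao, Ito and Li by the factor $(d/k)^{\frac12-\frac1{2\varepsilon}}k^{\frac1\varepsilon-\frac12}$. This factor is polynomial in $d$ for every such $K$ when $\varepsilon<2$, and equals $(d/k)^{1/4}$ when $\varepsilon=2$.

- **A matching algorithm.** We give a polynomial-time algorithm with regret $\widetilde O(R_\varepsilon)$ in the adversarial regime (Theorem 2). The two results determine the oracle-efficient minimax regret in $d$, $K$, $T$ and $\varepsilon\in(1,2]$, up to logarithms (Corollary 1).

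- **The threshold for the gap.** For $\varepsilon>2$, the same algorithm has regret $\widetilde O(\sqrt{dkT}+R_\varepsilon)$, and the second term has lower order in $T$. The gap in the leading term therefore appears exactly at the second moment.

### 1.1 Literature Review

**Heavy-tailed linear bandits.** Shao et al. (2018) proved an $\widetilde O(dT^{1/\varepsilon})$ bound, and Xue et al. (2020) improved it for finite arm sets. Wang et al. (2025) and Tani and Futami (2026) study computationally cheaper algorithms. Fast parameter updates do not settle our question, since maximizing a confidence bound over the arms is not a linear optimization problem. Table 1 compares the rates. Outside bandits, Cherapanamjeri et al. (2020) give evidence of computational barriers in heavy-tailed estimation.

**Table 1.** Regret for $\varepsilon\in(1,2]$, $\sigma=1$ and large $T$, up to logarithmic factors in $d$ and $T$.

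| Result | Regime | Access to the arms | Regret |
|---|---|---|---|
| Shao et al. (2018) | Stoc. | confidence-bound maximization | $dT^{1/\varepsilon}$ |
| Xue et al. (2020) | Stoc. | full list | $\sqrt{d\log K}\,T^{1/\varepsilon}$ |
| Tajdini et al. (2025) | Stoc. | full list | $\sqrt d\,k^{1-1/\varepsilon}T^{1/\varepsilon}$ |
| Zhao, Ito and Li (2025) | Adv. | full list | $\sqrt d\,(\log K)^{1-1/\varepsilon}T^{1/\varepsilon}$ |
| **Theorem 1 (lower bound)** | Stoc. | $\mathrm{poly}(d,T)$ oracle calls | $R_\varepsilon$ |
| **Theorem 2 (upper bound)** | Adv. | $\mathrm{poly}(d,T)$ oracle calls | $R_\varepsilon$ |

**Efficient adversarial linear bandits.** For bounded losses, exponential weights over the list of arms has regret $O(\sqrt{dT\log K})$ (Bubeck et al., 2012). Efficient algorithms use self-concordant barriers (Abernethy et al., 2008), continuous exponential weights (Hazan and Karnin, 2016; Ito et al., 2019), or perturbed leaders (Lévy et al., 2026; Wei, 2026).

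**Techniques.** We build on several existing ideas.

- Cancelling the clipping bias with a bonus is the framework of Zhao, Ito and Li (2025).
- Abernethy and Rakhlin (2009) used affine upper bounds on estimation error to obtain high-probability guarantees.
- Gaussian widths appear in the designs of Wagenmaker et al. (2021).
- Bounding a Gaussian conditional mean by mutual information follows Russo and Zou (2016).
- Our stability analysis uses the Gaussian comparisons of Eldan and Lehec (2014) and Bizeul and Klartag (2025).
- Hiding a random vertex from an oracle is classical in computational convexity (Brieden et al., 2001). Here the vertex must remain hidden while the losses reveal information about it.

## 2 Preliminaries

**Notations.** We identify arms with their feature vectors, so the arm set is $\mathcal A\subset\mathbb R^d$ with $|\mathcal A|\le K$. We assume $d,T\ge2$ and $K\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_*$ the nuclear norm, and $\mathbb B$ the Euclidean unit ball. We write $f\lesssim g$ for $f=O(g)$. Tildes hide powers of $\log(dT)$.

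In round $t$, the environment chooses a vector $\theta_t$ and loss distributions $\nu_{t,a}$ satisfying
$$\mathbb E_{\ell\sim\nu_{t,a}}[\ell]=\langle a,\theta_t\rangle,\qquad \mathbb E_{\ell\sim\nu_{t,a}}|\ell|^\varepsilon\le\sigma\qquad(a\in\mathcal A).$$
The learner plays $a_t$ and observes $\ell_t\sim\nu_{t,a_t}$. In the *adversarial regime*, the environment's choices may depend on the past. In the *stochastic regime*, they are the same in every round. The regret is
$$\mathrm{Reg}_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle a_t-a,\theta_t\rangle.$$

**Definition 1 (Oracle-efficient learner).** A linear optimization oracle maps $z\in\mathbb R^d$ to an arm $\mathsf O(z)\in\arg\max_{a\in\mathcal A}\langle a,z\rangle$. The learner knows $(d,K,T,\varepsilon,\sigma)$, may call the oracle at any time, and plays arms that the oracle has returned. It is *oracle-efficient* if it makes at most $\mathrm{poly}(d,T)$ calls.

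**Remark 1.** Running times count oracle calls, elementary random draws and operations on real numbers, including matrix decompositions. The lower bound counts only oracle calls. Dividing the losses by $\sigma^{1/\varepsilon}$, we take $\sigma=1$ outside the theorem statements.

## 3 Challenges and Technical Insights

### 3.1 Challenges in Oracle-efficient Heavy-tailed Linear Bandits

Zhao, Ito and Li clip the estimate $a^\top S_t^{-1}a_t\ell_t$ separately for each arm $a$, where $S_t$ is the design matrix. They then subtract a bonus proportional to $(a^\top S_t^{-1}a)^{\varepsilon/2}$. Neither term is linear in $a$, so the oracle cannot optimize the shifted losses.

Our lower bound shows that this obstacle is inherent. Heavy-tailed losses can place all their information in a few outliers, each revealing the mean of one arm. Given a list of arms, a learner could use these values to recognize the best one. With an oracle, it must instead find a linear function under which the best arm beats every other arm. Linear functions built from a few outliers favor the arms that produced them. We show that this persists until about $\sqrt{d/k}$ outliers have been observed.

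### 3.2 A Framework with Affine Bonuses

We keep every update affine in the arm. The learner draws an arm together with a vector $\psi$, and estimates $\theta_t$ by $\psi\,\ell_t\mathbf 1\{|\ell_t|\le s\}$. We need two properties of this draw.

1. The clipping bias is dominated by an affine bonus that costs the learner $\widetilde O(\sqrt{dk}\,s^{1-\varepsilon})$ per round.
2. FTRL with a barrier of range $\widetilde O(d)$ is stable at a learning rate of nearly $1/s$.

These properties give regret
$$\widetilde O\big(ds+\sqrt{dk}\,Ts^{1-\varepsilon}\big),$$
which is $\widetilde O(R_\varepsilon)$ when $Ts^{-\varepsilon}=\sqrt{d/k}$. The same number of outliers thus appears in both bounds.

The second property does not follow from self-concordance, because an update can have local norm as large as $\sqrt k$, up to logarithms. We instead build $\psi$ from the conditional mean of a perturbation given the arm it selects. For the universal barrier, the stability term is then bounded by a mutual information, and an arm carries at most $\log K$ nats.

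## 4 A Lower Bound for Oracle-efficient Learners

### 4.1 Construction

Suppose $K\ge5d$ and the learner makes at most $N$ oracle calls. Set
$$r=\min\{d,\lfloor\log_d(K/5)\rfloor\},\qquad \alpha=\tfrac14\sqrt{r/d},\qquad J=\lfloor\sqrt{d/r}\rfloor,\qquad \gamma=\sqrt{2\log(40(N+T))},$$
$$\rho=\frac{\alpha}{2\gamma},\qquad p=\min\Big\{1,\frac J{10T}\Big\},\qquad \tau=\min\Big\{\frac{p^{1-1/\varepsilon}}{2\gamma},\frac1{2\rho d}\Big\}.$$
Let $\mathcal C_0$ be an inclusion-maximal set of unit vectors whose pairwise inner products have absolute value at most $\alpha$. Let $\mathcal C=\mathcal C_0\cup(-\mathcal C_0)$.

The instance indexed by $g\in\mathbb R^d$ has
$$\mathcal A=\mathcal C\cup\{\rho g\},\qquad \theta=-\tau g.$$
If $c\in\mathcal C$ and $|\langle c,g\rangle|\le2\gamma$, the loss of $c$ is
$$-\tau\langle c,g\rangle/p\ \text{ with probability }p,\qquad 0\ \text{ otherwise.}\tag{1}$$
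Every other arm has a deterministic loss equal to its mean. The oracle breaks ties in a fixed order, with $\rho g$ last.

### 4.2 Analysis

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon>1$, $K\ge5d$ and $d\ge C\log d\cdot\log(N+T)$. For every learner making at most $N$ oracle calls, some stochastic instance with at most $K$ arms has
$$\mathrm{Reg}_T\ \ge\ \frac{c\,\sigma^{1/\varepsilon}\min\{T,R_\varepsilon\}}{\sqrt{\log d}\,\log(N+T)}.$$
This holds even if the learner is given $\mathcal C$ and may play its elements freely.

The proof is in Appendix A.

## 5 Oracle-efficient Adversarial Heavy-tailed Linear Bandits

### 5.1 Algorithm

**Normalization.** Using $O(d)$ oracle calls, we find the affine hull of $\mathcal A$ and work inside it. This can only reduce $d$ and $k$, and a single arm is trivial.

After translating one arm to the origin, we compute a $2$-approximate barycentric spanner in polynomial time (Awerbuch and Kleinberg, 2008). This gives coordinates in which $0,e_1,\dots,e_d\in\mathcal A\subseteq[-2,2]^d$. The simplex on these arms contains a ball of radius $1/(2d)$. Translating and scaling, we may assume that $P=\operatorname{conv}\mathcal A$ satisfies
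$$\mathbb B\subseteq P,\qquad \operatorname{diam}P\le D:=8d^{3/2}.$$
The mean loss is now an affine function $c_t+\langle a,\theta_t\rangle$ with values in $[-1,1]$ on $P$. In particular, $|c_t|\le1$ and $\|\theta_t\|\le1$.

**Regularizer.** Let $P'=(1-1/T)P$. Define
$$h_x(z)=\max_{a\in\mathcal A}\langle a-x,z\rangle,\qquad F(x)=\log\int_{\mathbb R^d}e^{-h_x(z)}\,dz.$$
Up to an additive constant, $F$ is the universal barrier of $P$ (Nesterov and Nemirovskii, 1994). Writing $D_F$ for its Bregman divergence, the stability term at $x\in P'$ is
$$\mathrm{Stab}_x(v)=\max_{u\in P'}\{\langle u-x,v\rangle-D_F(u,x)\}.$$
This function is convex, nonnegative and $D$-Lipschitz, and vanishes at zero.

**Parameter setups.** Let $\xi=1/(DT)$ and $\delta=(2dT)^{-C_0}$ for a sufficiently large absolute constant $C_0$. Let $\kappa$ be given by Lemma 4 for this $\delta$, and set
$$\Lambda=\kappa^2=O(\log^2(dT)),\qquad W=15\sqrt{\Lambda dk}.$$

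**Definition 2 (Design).** A design at $x\in P'$ consists of a vector $b$ and a random pair $(a,\psi)\in\mathcal A\times\mathbb R^d$ satisfying the following conditions.

- **(D1)** Each of $\|\mathbb Ea-x\|$, $\|\mathbb E\psi\|$ and $\|\mathbb E[\psi a^\top]-I\|$ is at most $\xi$.
- **(D2)** For $|\lambda|\le1/(4\Lambda)$, we have $\mathbb E\,\mathrm{Stab}_x(\lambda\psi)\le4\Lambda^2\lambda^2k+\xi$.
- **(D3)** For $u\in P$, we have $(\mathbb E\langle u-x,\psi\rangle^2)^{1/2}\le W+\langle b,u-x\rangle$.

> **Algorithm 1: Oracle-efficient FTRL with affine bonuses**
>
> Set $s=\max\{1,(T\sqrt{k/d})^{1/\varepsilon},\sqrt{Tk/d}\}$, $\eta=1/(8\Lambda s)$, $\beta=s^{1-\varepsilon}$ and $L_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Find $x_t\in P'$ such that $\langle L_t-\nabla F(x_t),u-x_t\rangle\le\xi$ for all $u\in P'$.
> 2. Compute a design at $x_t$, with bonus vector $b_t$, using Algorithm 2.
> 3. Draw $(a_t,\psi_t)$ from the design, play $a_t$ and observe $\ell_t$.
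> 4. Set $\hat\theta_t=\psi_t\ell_t\mathbf 1\{|\ell_t|\le s\}$ and $L_{t+1}=L_t-\eta(\hat\theta_t-\beta b_t)$.

### 5.2 Analysis

**Theorem 2.** For every $\varepsilon>1$, Algorithm 1 runs in time $\mathrm{poly}(d,T)$. In the adversarial regime, it satisfies
$$\mathrm{Reg}_T=O\Big(\sigma^{1/\varepsilon}\big(R_\varepsilon+\sqrt{dkT}\big)\log^3(dT)\Big).$$

The proof is in Appendix B. For $\varepsilon\le2$ we have $\sqrt{dkT}\le R_\varepsilon$, which gives our main conclusion.

**Corollary 1.** For $\varepsilon\in(1,2]$ and $K\ge5d$, the minimax regret of oracle-efficient learners is
$$\widetilde\Theta\Big(\sigma^{1/\varepsilon}\min\big\{T,\ d^{1-\frac1{2\varepsilon}}k^{\frac1{2\varepsilon}}T^{\frac1\varepsilon}\big\}\Big)$$
in both the stochastic and the adversarial regime.

If the dimension condition of Theorem 1 fails, then $d$ is polylogarithmic in $T$. In that case the two-armed $\Omega((\sigma T)^{1/\varepsilon})$ bound of Bubeck et al. (2013) supplies the lower bound.

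**Remark 2.** Take $K=5d$ and $T=d^3$. With finite variance, regret $\widetilde O(\sqrt{dT})$ is attainable from the list of arms, but Theorem 1 shows that it requires $\exp(\widetilde\Omega(d^{1/4}))$ oracle calls. With a bounded third moment, Algorithm 1 attains it in polynomial time. More generally, for $\varepsilon>2$ we have $R_\varepsilon\le\sqrt{dkT}$ once $T\ge(d/k)^{(\varepsilon-1)/(\varepsilon-2)}$.

## 6 Exploration Designs from Conditional Means

Fix $x\in P'$, and let $q_x$ be the probability density proportional to $e^{-h_x}$. Its mean is $\bar z=\nabla F(x)$ and its covariance is $H=\nabla^2F(x)$. We compute a vector $\hat z\approx\bar z$ and a symmetric matrix $A\approx\kappa H^{1/2}$, and write $y_u=A(u-x)$. Lemma 3 specifies all numerical accuracies.

**Probes.** A *probe* draws a seed $\zeta$ and converts it into an arm with one oracle call. We use two kinds.

- The *base probe* draws $z\sim q_x$, and sets $\zeta=A^{-1}(z-\hat z)$ and $a=\mathsf O(z)$.
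- The *Gaussian probe* with matrix $Z\succ0$ draws $\zeta\sim N(0,I)$ and sets $a=\mathsf O(A(\mu+Z\zeta))$. The shift $\mu$ is chosen so that $\mathbb Ey_a\approx0$.

Let $\mathcal G$ be the $\sigma$-field generated by $a$ if $\log K\le d$, and by $\zeta$ otherwise. Define
$$m=\mathbb E[\zeta\mid\mathcal G],\qquad G=\mathbb E[y_am^\top],\qquad M=\mathbb E[mm^\top].$$
We denote numerical estimates of these matrices by $\hat G$ and $\hat M\succeq0$.

**Correcting the estimator.** The base probe gives an essentially unbiased and stable estimator, but it may require a large bonus. Algorithm 2 tests for this with a Gaussian probe. If the test passes, the shift $\mu$ supplies the bonus. Otherwise the probe is added to the design, which reduces the estimator's variance.

> **Algorithm 2: Design at $x$**
>
> Set $w=1/(2\Lambda d)$. Start a list with the base probe, with weight $w_0=1$ and matrices $Q_0=\hat G_0=I$. Repeat:
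>
> 1. Set $\Sigma=\sum_jw_jQ_j\hat M_jQ_j^\top$ and $Z=(\Sigma+wI)^{1/2}$.
> 2. Form the Gaussian probe with matrix $Z$ and shift $\mu$. Write $\hat G=SU$, with $S\succeq0$ and $U$ orthogonal.
> 3. If $\operatorname{tr}(S\Sigma)\le6k$, leave the loop.
> 4. Replace every $Q_j$ by $(I-wS)Q_j$. Append the new probe with weight $w$ and matrix $Q=U$.
>
> Let $\omega=\sum_jw_j$ and return $b=-\sqrt\pi A\mu$. To sample from the design, choose $j$ with probability $w_j/\omega$, draw $(a,m)$ from probe $j$, and set $\psi=\omega AQ_jm$.

**Proposition 1.** With probability at least $1-T^{-2}$, Algorithm 2 returns a design at $x$. Its running time, the time needed to draw a sample, $\|b\|$ and $\|\psi\|$ are all bounded by $\mathrm{poly}(d,T)$.

The proof is in Appendix C.

## 7 Conclusions and Future Works

We determined the minimax regret of oracle-efficient heavy-tailed linear bandits up to logarithmic factors. Adversarial losses cost at most logarithmic factors over stochastic ones, whereas replacing the list of arms by an oracle can cost a polynomial factor.

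Three questions remain open. Our lower bound concerns oracle access, and does not show hardness for a particular explicit family such as matchings. Our running time is a large polynomial, which we have not optimized. Finally, we have not shown that the optimal oracle-efficient rate can be combined with logarithmic gap-dependent regret.

## Appendix A. Omitted Proofs in Section 4

**Proof of Theorem 1.** Write $h(z)=\max_{c\in\mathcal C}\langle c,z\rangle$, and note that $J\alpha\le1/4$.

**Size and covering of the code.** We use the argument of Welch (1974). Take $n$ unit vectors whose pairwise inner products have absolute value at most $\alpha$. The Gram matrix $\Gamma$ of their $r$-th tensor powers has rank at most
$$n_0=\binom{d+r-1}{r}\le\min\{d^r,(2ed/r)^r\}.$$
Since $n_0\alpha^{2r}\le(e/8)^r\le1/2$,
$$n^2=(\operatorname{tr}\Gamma)^2\le n_0\operatorname{tr}(\Gamma^2)\le n_0n+n^2/2.$$
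Thus $n\le2d^r$. In particular, $\mathcal C_0$ exists and $|\mathcal A|\le4d^r+1\le K$. Maximality of $\mathcal C_0$ gives
$$h(z)>\alpha\|z\|\qquad(z\ne0).\tag{2}$$

**Validity of the instances.** Draw $g\sim N(0,I)$ and let
$$\mathcal E=\{d/2\le\|g\|^2\le2d,\quad h(g)\le\rho d/4\}.$$
With probability at least $0.95$, we have $h(g)\le\sqrt{2\log(80d^r)}$. Since $\rho d=\sqrt{rd}/(8\gamma)$, the dimension condition and concentration of $\|g\|^2$ give $\Pr(\mathcal E)\ge0.9$.

The losses in (1) have $\varepsilon$-th moment at most $p^{1-\varepsilon}(2\gamma\tau)^\varepsilon\le1$. On $\mathcal E$, every deterministic loss has absolute value at most $2\tau\rho d\le1$. The instance is therefore valid on $\mathcal E$, and every arm in $\mathcal C$ has gap at least $\tau\rho d/4$.

**A reference game.** Consider a second game in which the oracle optimizes over $\mathcal C$ alone and every arm in $\mathcal C$ has the loss (1). Stop this game if the learner attempts more than $N$ calls. Use the same learner randomness and the same $T$ Bernoulli$(p)$ coins in both games.

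Call a step of the reference game *bad* if it is either

- a pull of an arm $c$ with $|\langle c,g\rangle|>2\gamma$, or
- a query $z\ne0$ with $\langle\rho g,z\rangle\ge h(z)$.

On $\mathcal E$, the two games agree until the first bad step. If there is no bad step, the learner never obtains $\rho g$.

Condition on the learner's randomness and on the coins. In the reference game, the learner then observes only adaptively chosen linear functionals of $g$, one for each successful coin. Let $c_1,\dots,c_j$ be the arms revealed so far, counted up to sign. Conditional on the transcript, $g$ is Gaussian with covariance at most $I$. Its conditional mean $\bar g$ is its projection onto $\operatorname{span}(c_1,\dots,c_j)$.

Call the transcript *regular* if $j\le J$ and $|\langle c_i,g\rangle|\le2\gamma$ for every $i\le j$. This property is determined by the transcript.

For a regular transcript, write $\bar g=\sum_i\lambda_ic_i$. The Gram matrix of the $c_i$ has unit diagonal, and its off-diagonal absolute row sums are at most $J\alpha\le1/4$. Hence
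$$\max_i|\lambda_i|\le\tfrac43\cdot2\gamma\le3\gamma.\tag{3}$$

**Bad pulls are unlikely.** Suppose the transcript is regular and the learner pulls $c$. If $c=\pm c_i$ for some $i$, the pull is not bad. Otherwise, (3) gives
$$|\langle c,\bar g\rangle|\le3\gamma J\alpha\le\gamma.$$
The pull is therefore bad with conditional probability at most $2e^{-\gamma^2/2}$.

**Bad queries are unlikely.** Suppose instead that the learner queries $z\ne0$. By (3) and the symmetry of $\mathcal C$,
$$\rho\langle\bar g,z\rangle\le3\rho\gamma J\,h(z)\le\tfrac38h(z).$$
Except with conditional probability $e^{-\gamma^2/2}$, we also have, by (2),
$$\rho\langle g-\bar g,z\rangle\le\rho\gamma\|z\|<\tfrac12h(z).$$
When both inequalities hold, the query is not bad.

**Overall regret.** By Markov's inequality, more than $J$ coins succeed with probability at most $0.1$. Outside this event, the transcript preceding the first bad step is regular. The probability of any bad step is therefore at most
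$$0.1+2(N+T)e^{-\gamma^2/2}=0.15.$$
With probability at least $3/4$, the event $\mathcal E$ holds and the learner plays only arms in $\mathcal C$. Averaging over $g$, some valid instance has
$$\mathrm{Reg}_T\ge\frac3{16}T\tau\rho d=\frac3{16}T\min\Big\{\frac12,\frac{p^{1-1/\varepsilon}\sqrt{rd}}{16\gamma^2}\Big\}\gtrsim\frac{\min\{T,\ d^{1-\frac1{2\varepsilon}}r^{\frac1{2\varepsilon}}T^{\frac1\varepsilon}\}}{\gamma^2}.$$
The last step uses $J\ge\frac12\sqrt{d/r}$. Since $r\ge k/(4\log d)$, the theorem follows. ∎

## Appendix B. Omitted Proofs in Section 5

**Proof of Theorem 2.** Proposition 1 and Lemma 3(d) give the running time. Every numerical routine is stopped when its time budget expires, and any known arm is played if no output is available.

Let $T'$ be the number of rounds before step 1 or step 2 first fails its guarantee. Then $\Pr(T'<T)\le2/T$, so the rounds after $T'$ contribute $O(1)$ regret. The event $\{t\le T'\}$ is determined before $(a_t,\psi_t)$ is drawn. Below, sums run over $t\le T'$, and $\mathbb E_t$ conditions on everything preceding that draw.

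We will prove
$$\mathrm{Reg}_T\lesssim\Lambda sd\log(dT)+\Lambda kTs^{1-\bar\varepsilon}\log(2s)+\beta WT,\qquad\bar\varepsilon=\min\{\varepsilon,2\}.\tag{4}$$
Since $\mathrm{Reg}_T\le2T$, we may assume $\beta W\le1$.

**Bounding the FTRL regret.** Put $v_t=L_{t+1}-L_t$ and $\Phi(L)=\max_{u\in P'}\{\langle u,L\rangle-F(u)\}$. For $u\in P'$,
$$\langle u,L_{t+1}\rangle-F(u)=\langle x_t,L_{t+1}\rangle-F(x_t)+\langle L_t-\nabla F(x_t),u-x_t\rangle+\langle u-x_t,v_t\rangle-D_F(u,x_t).$$
Step 1 therefore gives
$$\Phi(L_{t+1})\le\Phi(L_t)+\langle x_t,v_t\rangle+\xi+\mathrm{Stab}_{x_t}(v_t).$$
Summing and using Lemma 2(b), we obtain, for every $u\in P'$,
$$\sum_t\langle u-x_t,v_t\rangle\le d\log(DT)+T\xi+\sum_t\mathrm{Stab}_{x_t}(v_t).\tag{5}$$

**Bounding the bias term.** By (D1), $\|\mathbb E_t[\psi_t\ell_t]-\theta_t\|\le2\xi$. The moment condition gives
$$\mathbb E_t\big[|\ell_t|\mathbf 1\{|\ell_t|>s\}\,\big|\,a_t,\psi_t\big]\le\beta.$$
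Together with (D3), these imply
$$\mathbb E_t\langle x_t-u,\hat\theta_t\rangle\ge\langle x_t-u,\theta_t\rangle-2D\xi-\beta\big(W+\langle b_t,u-x_t\rangle\big).$$
The bonus cancels the last inner product, so
$$\eta^{-1}\mathbb E_t\langle u-x_t,v_t\rangle\ge\langle x_t-u,\theta_t\rangle-\beta W-2/T.\tag{6}$$

**Bounding the stability term.** By convexity,
$$\mathrm{Stab}_{x_t}(v_t)\le\tfrac12\mathrm{Stab}_{x_t}(2\eta\beta b_t)+\tfrac12\mathrm{Stab}_{x_t}(-2\eta\hat\theta_t).$$
By (D3), the function $u\mapsto W+\langle b_t,u-x_t\rangle$ is nonnegative on $P$. The ellipsoid inclusion in Lemma 2(c) then gives $\|b_t\|_{H^{-1}}\le W$, where $H=\nabla^2F(x_t)$. Since $2\eta\beta W\le1/4$, the same lemma bounds the first term by $\eta\beta W$.

For the second term, the loss may depend on the arm, so we separate its possible magnitudes. Let $s_i=2^{-i}s$ for $0\le i\le i_*:=\lfloor\log_2s\rfloor$, and put
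$$Y_i=\mathrm{Stab}_{x_t}(2\eta s_i\psi_t)+\mathrm{Stab}_{x_t}(-2\eta s_i\psi_t).$$
Condition (D2) gives $\mathbb E_tY_i\le ks_i^2/(2s^2)+2\xi$. Since $\mathrm{Stab}_{x_t}$ is nondecreasing along rays,
$$\mathrm{Stab}_{x_t}(-2\eta\hat\theta_t)\le Y_{i_*}+\sum_{i<i_*}\mathbf 1\{|\ell_t|>s_i/2\}\,Y_i.$$
Conditional on $(a_t,\psi_t)$, the $i$-th indicator has expectation at most $4s_i^{-\bar\varepsilon}$. Also, $1\le4s_{i_*}^{-\bar\varepsilon}$. Using $s_i^{2-\bar\varepsilon}\le s^{2-\bar\varepsilon}$ and $\sum_is_i^{-\bar\varepsilon}\le2$, we get
$$\mathbb E_t\mathrm{Stab}_{x_t}(v_t)\lesssim\eta\beta W+ks^{-\bar\varepsilon}\log(2s)+\xi.\tag{7}$$

**Overall regret.** Fix an arm $a^*$ and take $u=(1-1/T)a^*$. Replacing $a^*$ by $u$ costs at most $2$ in total. By (D1), replacing $a_t$ by $x_t$ costs at most $T\xi$. Combining (5)–(7) proves (4).

The choice of $s$ ensures that $s\le T$, that $\sqrt{dk}\,Ts^{1-\varepsilon}\le ds$, and that $kTs^{1-\bar\varepsilon}\le ds$. Hence
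$$\mathrm{Reg}_T\lesssim ds\log^3(dT),\qquad ds=\max\{d,R_\varepsilon,\sqrt{dkT}\}.$$
If $T\ge d$, the term $d$ is dominated by $\sqrt{dkT}$. If $T<d$, the trivial bound $2T\le2\sqrt{dkT}$ suffices. ∎

## Appendix C. Omitted Proofs in Section 6

In this appendix and the next, *poly* denotes a quantity bounded by $(2dT\Lambda)^C$, with an absolute exponent $C$ independent of $C_0$. An error is *negligible* if it is at most $\mathrm{poly}\cdot\delta$. Errors in random vectors are measured in $L_2$.

Taking $C_0$ large makes negligible errors smaller than any prescribed inverse polynomial. Lemmas 2 and 3 bound $\bar z$, $A$, $A^{-1}$ and $\mu$ by poly. Multiplying by these quantities therefore preserves negligibility.

### C.1 Properties of the Probes

**Lemma 1.** Every probe satisfies the following, up to negligible errors.

(a) $\mathbb Ey_a=0$, $\mathbb Em=0$ and $\operatorname{tr}M\le2k$. For the base probe, $G=I$.

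(b) $\|G\|_*\le\Lambda d$.

(c) For every matrix $Q$ with $\|Q\|\le1/2$, we have $\mathbb E\,\mathrm{Stab}_x(AQm/\Lambda)\le\|Q\|^2k$.

**Proof.** All relations in this proof hold up to negligible errors. For $z\sim q_x$, the vector $X=H^{-1/2}(z-\bar z)$ is isotropic and log-concave.

Each probe can be coupled with a standard Gaussian $g$ so that
$$m=\mathbb E[g\mid\mathcal G].\tag{8}$$
For a Gaussian probe, take $g=\zeta$. For the base probe, we have $\zeta=X/\kappa$, and (8) follows from Lemma 4(b). Since $a$ is $\mathcal G$-measurable, $G=\mathbb E[y_ag^\top]$.

Lemma 4(a) also provides a Markov kernel that maps a standard Gaussian $g'$ to a vector $z'\sim q_x$ with
$$\mathbb E[z'\mid g']=\bar z+Ag'/\Lambda.\tag{9}$$

**(a)** The identities follow from Lemma 2(a) and the choice of $\mu$. If $\log K>d$, then (8) gives $\operatorname{tr}M\le d=k$. Otherwise, recall that a distribution with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to $N(0,I)$. Thus
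$$\operatorname{tr}M\le2I(g;a)\le2\log K.$$

**(b)** Let $U$ be orthogonal. Using $\mathbb Ea=x$, rotation invariance of $g$, and Jensen's inequality with (9),
$$\frac{\operatorname{tr}(UG^\top)}\Lambda=\mathbb E\Big\langle a-x,\bar z+\frac{AUg}\Lambda\Big\rangle\le\mathbb Eh_x\Big(\bar z+\frac{Ag}\Lambda\Big)\le\mathbb E_{q_x}h_x=d.$$
Maximizing over $U$ proves the claim.

**(c)** Let $g'=Qg+(I-QQ^\top)^{1/2}g''$, with $g''$ an independent standard Gaussian. Then $g'$ is standard Gaussian. Apply the kernel in (9) to $g'$, using fresh randomness. We obtain $z'\sim q_x$ with
$$\mathbb E[z'\mid\mathcal G]-\bar z=AQm/\Lambda.$$
Apply Lemma 2(d) to the conditional law of $z'$ given $\mathcal G$. Averaging and using data processing,
$$\mathbb E\,\mathrm{Stab}_x(AQm/\Lambda)\le I(z';\mathcal G)\le I(g';\mathcal G).$$

Put $\lambda=\|Q\|$, which we may assume is positive. If $\log K>d$, then
$$I(g';\mathcal G)\le I(g';g)=-\tfrac12\log\det(I-QQ^\top)\le\lambda^2d.$$

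Otherwise, let $g_\lambda=\lambda g+\sqrt{1-\lambda^2}\,g''$. Multiplying $g_\lambda$ by $Q/\lambda$ and adding independent Gaussian noise reproduces the joint law of $(g',a)$. Hence $I(g';a)\le I(g_\lambda;a)$.

The Ornstein–Uhlenbeck channel $g\mapsto g_\lambda$ contracts relative entropy with respect to $N(0,I)$ by the factor $\lambda^2$ (Bakry et al., 2014, Chapter 5). Applying this to each conditional law of $g$ given $a$ yields
$$I(g_\lambda;a)\le\lambda^2I(g;a)\le\lambda^2\log K.\qquad∎$$

### C.2 Proof of Proposition 1

Work on the event that all numerical routines succeed. By Lemma 1, every probe has $\operatorname{tr}\hat M\le3k$ and $\operatorname{tr}S\le2\Lambda d$. In particular, $0\preceq wS\preceq I$.

**Invariants and termination.** Throughout the loop,
$$\|Q_j\|\le1\ \text{ for all }j,\qquad\sum_jw_jQ_j\hat G_j^\top=I.\tag{10}$$
Indeed, $I-wS$ is a contraction, and step 4 changes the sum to $(I-wS)+wU(SU)^\top=I$.

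Since $(I-wS)^2\preceq I-wS$, each execution of step 4 gives
$$\operatorname{tr}\Sigma_{\mathrm{new}}\le\operatorname{tr}\Sigma-w\operatorname{tr}(S\Sigma)+3kw\le\operatorname{tr}\Sigma-3kw.$$
Initially $\operatorname{tr}\Sigma\le3k$. Thus at most $1/w$ probes are appended, and $\omega\le2$. Also, $wI\preceq Z^2\preceq(3k+1)I$, so Lemma 3 applies in every iteration. This proves the claims about running time, norms and success probability.

**Verifying (D1).** Up to negligible errors, Lemma 1(a) gives $\mathbb Ea=x$ and $\mathbb E\psi=0$, and (10) gives
$$\mathbb E[\psi(a-x)^\top]=A\Big(\sum_jw_jQ_jG_j^\top\Big)A^{-1}=I.$$
Using the approximate samplers of Lemma 3(c) adds only negligible errors.

**Verifying (D2).** Conditional on the index $j$, we have $\lambda\psi=AQm/\Lambda$ with $Q=\lambda\omega\Lambda Q_j$. By (10), $\|Q\|\le2\Lambda|\lambda|\le1/2$. Lemma 1(c) gives (D2). The sampling error is negligible because $\mathrm{Stab}_x$ is $D$-Lipschitz.

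**Verifying (D3).** Consider the final Gaussian probe, and let $W_0=\mathbb Eh_x(A(\mu+Z\zeta))$. Then
$$W_0=\langle\mathbb Ey_a,\mu\rangle+\operatorname{tr}(ZG^\top).$$
The first term is negligible. By Cauchy–Schwarz and the stopping rule,
$$\operatorname{tr}(Z\hat G^\top)=\operatorname{tr}\big(S^{1/2}Z\,U^\top S^{1/2}\big)\le\sqrt{\operatorname{tr}(SZ^2)\operatorname{tr}S}\le\sqrt{(6k+1)\,2\Lambda d}.$$
Therefore $W_0\le4\sqrt{\Lambda dk}$.

Fix $u\in P$. The quantity $h_x(A(\mu+Z\zeta))$ is nonnegative and is at least $\langle y_u,\mu+Z\zeta\rangle$. Integrating over a half-space through the origin on which $\langle Zy_u,\zeta\rangle\ge0$ gives
$$W_0\ge\tfrac12\langle y_u,\mu\rangle+\frac{\|Zy_u\|}{\sqrt{2\pi}}.\tag{11}$$

The second-moment matrix of $A^{-1}\psi$ differs negligibly from $\omega\Sigma$. It is therefore at most $2(\Sigma+wI)=2Z^2$. Using (11),
$$\big(\mathbb E\langle u-x,\psi\rangle^2\big)^{1/2}\le\sqrt2\,\|Zy_u\|\le2\sqrt\pi\,W_0-\sqrt\pi\langle A\mu,u-x\rangle\le W+\langle b,u-x\rangle.\qquad∎$$

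## Appendix D. Auxiliary Lemmas

**Lemma 2 (The universal barrier).** Let $x\in P'$, $z\sim q_x$ and $a=\mathsf O(z)$.

(a) $\mathbb Ea=x$, $\mathbb E[(a-x)z^\top]=I$ and $\mathbb Eh_x(z)=d$.

(b) The function $F$ varies by at most $d\log(DT)$ on $P'$. Moreover, $\mathbb E\|z\|^2\le T^2d(d+1)$ and $H\succeq D^{-2}I$.

(c) The ellipsoid $\{u:\|u-x\|_H\le1\}$ lies in $P$. If $\|v\|_{H^{-1}}\le1/2$, then $\mathrm{Stab}_x(v)\le\|v\|_{H^{-1}}^2$.

(d) Every distribution $q'$ with finite mean satisfies $\mathrm{Stab}_x(\mathbb E_{q'}z-\bar z)\le\mathrm{KL}(q'\|q_x)$.

**Proof.** (a) Almost everywhere, $\nabla h_x(z)=a-x$. Integration by parts gives the first two identities, and taking the trace gives the third.

(b) For $x\in P'$, we have $\|z\|/T\le h_x(z)\le D\|z\|$. This bounds the variation of $F$. By homogeneity, $h_x(z)$ has the Gamma$(d,1)$ distribution, which gives the moment bound. For a unit vector $e$, part (a) gives
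$$1=\mathbb E\langle e,a-x\rangle\langle e,z-\bar z\rangle\le D\sqrt{e^\top He}.$$

(c) The function $F$ is a standard self-concordant barrier (Lee and Yue, 2021). Hence its Dikin ellipsoid lies in $P$, and $D_F(u,x)\ge t-\log(1+t)$ for $t=\|u-x\|_H$. Taking the conjugate gives $\mathrm{Stab}_x(v)\le-\lambda-\log(1-\lambda)\le\lambda^2$, where $\lambda=\|v\|_{H^{-1}}\le1/2$.

(d) We have $D_F(u,x)=\log\mathbb E_{q_x}e^{\langle u-x,z-\bar z\rangle}$. The claim is now the Donsker–Varadhan inequality. ∎

**Lemma 3 (Implementation).** Each of the following can be computed in time $\mathrm{poly}(d,T,1/\delta)$, with failure probability at most $\delta$.

(a) For $x\in P'$, a vector $\hat z$ and a symmetric matrix $A$ within $\delta$ of $\bar z$ and $\kappa H^{1/2}$, respectively.

(b) Given $Z\succ0$ with $\|Z\|,\|Z^{-1}\|\le\mathrm{poly}$, a shift $\mu$ with $\|\mu\|\le\mathrm{poly}$ for which the Gaussian probe has $\|\mathbb Ey_a\|\le\delta$.

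(c) For each probe, estimates $\hat G$ and $\hat M\succeq0$ with negligible error, and a polynomial-time sampler of pairs $(\tilde a,\tilde m)$. Here $\tilde a$ is returned by the oracle, $\|\tilde m\|\le\mathrm{poly}$, and $(\tilde a,\tilde m)$ can be coupled with $(a,m)$ with negligible error.

(d) Given $\|L\|\le\mathrm{poly}$, a point $x\in P'$ with $\langle L-\nabla F(x),u-x\rangle\le\xi$ for all $u\in P'$.

**Proof.** We use the following standard sampling result. Suppose a convex set in $R\mathbb B$ has volume at least $e^{-R}$ and a separation oracle. Suppose also that we can evaluate a convex $R$-Lipschitz function $f$ on it. Then the density proportional to $e^{-f}$ on that set can be sampled to total variation error $\delta'$ in time $\mathrm{poly}(d,R,1/\delta')$. This follows from ellipsoidal rounding (Grötschel et al., 1988, Theorem 4.6.1) and log-concave sampling (Lovász and Vempala, 2007).

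(a) One oracle call evaluates $h_x$. By the proof of Lemma 2(b), $\|z\|/T$ is dominated by a Gamma$(d,1)$ variable. We can therefore truncate $q_x$ to a ball of radius poly, sample from it, and use the empirical mean and covariance. The bound $H\succeq D^{-2}I$ controls the error in the square root.

(b) Let $f(\mu)=\mathbb Eh_x(A(\mu+Z\zeta))$. Its gradient is $\mathbb Ey_a$, and its Hessian $\mathbb E[y_a\zeta^\top]Z^{-1}$ has norm at most poly. Moreover, $f(0)\le\mathrm{poly}$ and $f(\mu)\ge h_x(A\mu)\ge\|\mu\|/\mathrm{poly}$.

Run gradient descent from zero, using Monte Carlo gradients accurate to $\delta/4$. Stop when the estimated gradient has norm at most $\delta/2$. Every earlier step decreases $f$ by at least $\delta^2/\mathrm{poly}$. This bounds both the number of steps and $\|\mu\|$.

(c) Sample the seed and call the oracle. If $\log K>d$, then $m=\zeta$, so truncating the seed to a ball of radius poly suffices.

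Otherwise, we must estimate the mean of the seed over the cell in which the selected arm is optimal. The query is affine in the seed, so this cell is a polyhedron. One oracle call either verifies membership or returns a better arm, which gives a separating hyperplane. Ties have probability zero.

Cells of probability below $\delta^5/K$ have total probability at most $\delta^5$. They contribute negligible error, because the seed has fourth moment at most poly. Every remaining cell has probability at least $\delta^5e^{-d}$. By the exponential tail bound on the seed, restricting such a cell to a ball of radius poly changes its conditional mean negligibly.

The seed density is at most $e^{\mathrm{poly}}$, so the restricted cell has volume at least $e^{-\mathrm{poly}}$. The sampling result applies, and an average of polynomially many samples gives $\tilde m$. Independent runs of this sampler give $\hat G$ and $\hat M$.

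(d) On $P'$, the objective $\langle x,L\rangle-F(x)$ has range and Hessian bounded by poly. Run Frank–Wolfe with gradients estimated as in (a). Stop when the estimated gap is at most $\xi/2$. Every earlier step increases the objective by at least $\xi^2/\mathrm{poly}$. Polynomially many additional samples make all estimates succeed together with probability at least $1-\delta$. ∎

The last lemma expresses the comparisons of Eldan and Lehec (2014) and Bizeul and Klartag (2025) as couplings. Its proof follows theirs.

**Lemma 4 (Gaussian couplings).** Let $X$ be an isotropic log-concave vector in $\mathbb R^d$, and let $\delta\in(0,1)$. Put $\kappa=C\log(2d/\delta)$ for a sufficiently large absolute constant $C$. For each of the following bounds, there is a coupling of $X$ with a standard Gaussian $g$ under which it holds.

(a) $\|\mathbb E[X\mid g]-g/\kappa\|_{L_2}\le\delta$.

(b) $\|X-\kappa\,\mathbb E[g\mid X]\|_{L_2}\le\delta$.

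**Proof.** Append independent uniform coordinates of mean zero and variance one to reach dimension $n=\lceil Cd/\delta\rceil$. Both conclusions are preserved by projecting back to the first $d$ coordinates. By approximation in $L_2$, it suffices to prove them with error $\delta/2$ for compactly supported $X$.

Stochastic localization gives a representation $X=\int_0^\infty\Gamma_t\,dB_t$, where $B$ is a Brownian motion and $\Gamma_t$ is adapted with $0\preceq\Gamma_t\preceq I/t$. With probability at least $1-n^{-20}$,
$$\tfrac12I\preceq\Gamma_t\preceq2I\qquad\text{for all }t\le c/\log^2n.$$
These are Corollary 2.2 and equations (27) and (44) of Bizeul and Klartag (2025), combined with the isoperimetric bound of Klartag (2023).

Set $t_0=4/\kappa^2$, which is at most $\min\{1/2,c/\log^2n\}$ when $C$ is large. For $t\le t_0$, obtain $\tilde\Gamma_t$ by clipping the eigenvalues of $\Gamma_t$ to $[1/2,2]$. For $t>t_0$, let $\tilde\Gamma_t=\Gamma_t$. Define $\tilde X_t=\int_0^t\tilde\Gamma_v\,dB_v$ and $\tilde X=\tilde X_\infty$. Its quadratic variation satisfies
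$$V=\int_0^\infty\tilde\Gamma_t^2\,dt\preceq(4t_0+1/t_0)I\preceq\kappa^2I.$$
The vectors $X$ and $\tilde X$ agree with probability at least $1-n^{-20}$, and both have $L_4$ norm $O(\kappa\sqrt n)$. Hence $\|X-\tilde X\|_{L_2}=O(\kappa n^{-4})\le\delta/2$.

For (b), take an independent standard Gaussian $g'$ and set
$$\kappa g=\tilde X+(\kappa^2I-V)^{1/2}g'.$$
This is Maurey's construction. For each $u$, the process $\exp(i\langle u,\tilde X_t\rangle+\frac12u^\top[\tilde X]_tu)$ is a bounded martingale, so $g$ has the standard Gaussian characteristic function. Moreover, $\mathbb E[\kappa g\mid B]=\tilde X$. Conditioning on $X$ proves (b).

For (a), take an independent Brownian motion $B'$. For $t\le t_0$, define
$$\tilde B_t=\int_0^t\tfrac12\tilde\Gamma_v^{-1}\,dB_v+\int_0^t\big(I-\tfrac14\tilde\Gamma_v^{-2}\big)^{1/2}dB'_v.$$
By Lévy's characterization, $\tilde B$ is a Brownian motion. The martingale $\tilde X_t-\frac12\tilde B_{t\wedge t_0}$ has zero covariation with $\tilde B$. By martingale representation, its limit is orthogonal to every square-integrable function of $\tilde B_{t_0}$. With $g=\tilde B_{t_0}/\sqrt{t_0}$, we obtain
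$$\mathbb E[\tilde X\mid g]=\tfrac12\tilde B_{t_0}=g/\kappa,$$
which proves (a). ∎
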